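# Memorization Thresholds for Maximum Entropy Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy generators, such as Moment Guided Diffusion, are designed for scarce data, where maximizing entropy is expected to prevent overfitting. We determine when it does in two models on the sphere of $\mathbb R^d$. The first uses all polynomial moments up to a fixed degree $k\ge4$, estimated from $n$ uniform samples. The second uses isotropic Gaussian random polynomials without constant or linear terms, evaluated on one arbitrary sample. With $r$ moments and $r/(nd)\to\alpha$, there are two sharp thresholds $\beta_c^2$ and $E_0^2$, given by the critical inverse temperature and the ground state energy of a spherical spin glass.

Below $\beta_c^2$, generated samples are asymptotically orthogonal to the training set, and the negentropy per coordinate tends to $\alpha/2$. Above $E_0^2$, every distribution with the empirical moments memorizes: a positive fraction of its samples is correlated with a training point. Between the thresholds, the maximum entropy distribution memorizes although another density with the same moments does not. (For polynomial moments with $k=4$, this other density matches them up to a vanishing relative error.) In that range entropy maximization causes the memorization, and a moment matching sampler avoids it only by staying at Kullback–Leibler divergence of order $d$ from its target.

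## 1 Introduction

A maximum entropy generator reduces a training set to $r$ empirical moments and samples the most entropic distribution having these moments [2, 3]. Lempereur, Cuvelle-Magar, Coeurdoux, Mallat and Vanden-Eijnden [1] introduced Moment Guided Diffusion (MGD) to do this in high dimension and to estimate the negentropy of the result. One of their main motivations is statistical. Neural diffusion models memorize small training sets [4, 5], and entropy maximization is supposed to guard against this. Their analysis concerns the convergence of the sampler and assumes that its target exists. It leaves open whether the target, once fitted to scarce data, has the desired property.

Classical theory addresses this question when $r$ is much smaller than the sample size $n$. The fitted entropy is then too small by about $r/(2n)$ [6, 7]. Maximum entropy generation operates far from this regime: one experiment in [1] fits 217 moments to a single time series.

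We answer the question in two models on the sphere, one with polynomial moments and uniform data, the other with random moments and a single arbitrary sample. The relevant parameter is $\alpha=r/(nd)$, the number of moments per observed scalar. Table 1 summarizes the results. The classical entropy formula survives up to $\alpha=\beta_c^2$, where the number of parameters is of order $d$ times the number of samples. Beyond this point entropy maximization works against the user. Until $\alpha=E_0^2$ the moments can still be reproduced without approaching the training set, but approaching it gains entropy of order $d$.

| Range | Maximum entropy model memorizes | Moments force memorization | Its negentropy rate |
|---|---|---|---|
| $\alpha<\beta_c^2$ | no | no | $\alpha/2$ |
| $\beta_c^2<\alpha<E_0^2$ | **yes** | **no** | strictly below $I(\sqrt\alpha)$ |
| $\alpha>E_0^2$ | yes, if it exists | yes | not computed |

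*Table 1. The three regimes. The function $I$ is defined in Section 2.2. For polynomial moments of degree four, the bold "no" holds up to a vanishing relative moment error.*

We know of no earlier sharp memorization threshold for a fitted maximum entropy model. We measure memorization with the overlap used by Maillard and Goldt [8], who find that linear generative models memorize only for $n$ of order one. Exact identification of points from moments of even order $k$ is known for sample sizes up to about $d^{k/2}$, through sums of squares [9]; see [10] for related tensor certificates. Our transitions occur at $n\asymp d^{k-1}$. This is the storage scale of dense associative memories [11, 12], whose couplings are prescribed by Hebb's rule and not fitted. The constant $\beta_c$ is also the detection threshold of tensor PCA [13, 14].

The proofs use Chatterjee's approach to disorder chaos [15], Latała's overlap argument [16], Lindeberg's replacement method [17], planting [18], a mutual information bound in the spirit of [19], Gordon's inequality [20], and a diagram bound of the kind proved by Mingo and Speicher [21]. The two main new steps are to show that averaged spin glass measures solve moment problems at every temperature, and that above $\beta_c^2$ a true sample is cheaper to fit than Gaussian noise with the same covariance.

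Section 2 gives the background and Section 3 states the theorems. Section 4 derives them from entropy bounds. Section 5 applies them to MGD. The bounds are proved in the appendices.

## 2 Background: Maximum Entropy Models and Spin Glasses

### 2.1 Maximum Entropy from Empirical Moments

Signals are normalized to lie on the unit sphere $\mathbb S\subset\mathbb R^d$. The uniform law $\omega$ plays the role of white noise. For a probability measure $\mu$, write $\mu(f)=\int f\,d\mu$ and
$$D(\mu)=D_{\rm KL}(\mu\|\omega),\qquad \Delta(\mu)=D(\mu)/d .$$
We call $\Delta$ the negentropy rate. It is measured relative to $\omega$.

Given a moment function $\phi:\mathbb S\to\mathbb R^r$ and training points $x_1,\dots,x_n$, set $\hat m=n^{-1}\sum_i\phi(x_i)$. We say that $\mu$ *matches* if $\mu(\phi)=\hat m$. Our moment functions are polynomials. Hence, if some density matches, $D$ has a unique matching minimizer $p_*$, it is of exponential form, and every matching $\mu$ satisfies
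$$D_{\rm KL}(\mu\|p_*)=D(\mu)-D(p_*).\tag{1}$$

The memorization overlap is
$$M(\mu)=\int\max_{i\le n}|x_i\cdot y|\;\mu(dy).$$
White noise has $M(\omega)=O(\sqrt{\log(2n)/d})$. If $M(\mu)\ge c$, then with probability at least $c/2$ a generated sample has absolute correlation at least $c/2$ with a training point.

### 2.2 Spherical Spin Glasses

Let $\xi(q)=\sum_{l=2}^k\xi_lq^l$, with $\xi_l\ge0$ and $\xi(1)=1$. Let $H$ be the centered Gaussian field on $\mathbb S$ with covariance $d\,\xi(x\cdot y)$. The free energy
$$F(\beta)=\lim_{d\to\infty}d^{-1}\,\mathbb E\log\omega(e^{\beta H})$$
exists and is given by the Crisanti–Sommers formula [22, 23, 24]. It is convex in $\beta$. By that formula it is also concave in $\beta^2$, so it is continuously differentiable. One has $F(\beta)\le\beta^2/2$, with equality exactly when $\beta\le\beta_c$, where
$$\beta_c^2=\inf_{0<q<1}\frac{-q-\log(1-q)}{\xi(q)} .$$
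The ground state energy is $E_0=\lim_{\beta\to\infty}F'(\beta)$, which is also the limit in probability of $\max H/d$.

The Legendre transform
$$I(u)=\sup_{\beta\ge0}\{\beta u-F(\beta)\}$$
is finite, convex and continuous on $[0,E_0)$. It equals $u^2/2$ for $u\le\beta_c$. Taking $\beta=u$ shows that $I(u)>u^2/2$ for $u>\beta_c$.

For $\xi(q)=q^k$ one has $\beta_c<E_0$, and $E_0$ solves an explicit equation [22, 25]. For $k=4$, $\beta_c^2\approx1.976$ and $E_0^2\approx3.219$.

## 3 Memorization Thresholds

Throughout, $d\to\infty$, and "with high probability" means with probability tending to one. The constants $c,C>0$ do not depend on $d$.

### 3.1 Polynomial Moments

We first constrain all monomials of degree at most $k$. Equivalently, $\phi$ is an orthonormal basis in $L^2(\omega)$ of the centered polynomials of degree at most $k$, and $r\sim d^k/k!$.

**Theorem 3.1 (Polynomial moments).** *Fix $k\ge4$ and take $\xi(q)=q^k$. Let $x_1,\dots,x_n$ be independent with law $\omega$, and assume $r/(nd)\to\alpha\in(0,\infty)$. There is $c>0$ such that the following holds with high probability.*

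1. *If $\alpha<\beta_c^2$, then $p_*$ exists, $\Delta(p_*)=\alpha/2+o(1)$ and $M(p_*)=o(1)$.*
2. *If $\beta_c^2<\alpha<E_0^2$, then $p_*$ exists, $\Delta(p_*)\le I(\sqrt\alpha)-c$ and $M(p_*)\ge c$. There is also a density $\mu$ with $M(\mu)=o(1)$ and $\Delta(\mu)\le I(\sqrt\alpha)+o(1)$. It matches exactly if $k\ge5$, and satisfies $|\mu(\phi)-\hat m|\le Cd^{-3/8}|\hat m|$ if $k=4$.*
3. *If $\alpha>E_0^2$, then every matching probability measure has $M(\mu)\ge c$.*

For quartic moments, the model thus starts to memorize when $n$ falls below approximately $d^3/47.4$. The third regime begins near $d^3/77.3$.

### 3.2 Random Moments of a Single Realization

The same picture holds for one arbitrary signal and a number of moments proportional to $d$.

**Theorem 3.2 (Random moments).** *Let $\xi$ be as in Section 2.2, with any fixed $k\ge2$. Let the $r$ coordinates of $\phi$ be independent centered Gaussian fields with covariance $\xi(x\cdot y)$. Take $n=1$, any $x_1\in\mathbb S$ independent of $\phi$, and $r/d\to\alpha\in(0,\infty)$. Then the three conclusions of Theorem 3.1 hold with the $\beta_c$, $E_0$ and $I$ of $\xi$. The density $\mu$ in the second conclusion matches exactly.*

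## 4 Entropy: Lower and Upper Bounds

Both theorems follow from two propositions, each valid in both settings.

**Proposition 4.1 (Lower bounds).** *With high probability, all matching $\mu$ satisfy:*

- *(a) $\Delta(\mu)\ge I(\sqrt\alpha)-CM(\mu)-o(1)$ if $\alpha<E_0^2$;*
- *(b) $\Delta(\mu)\ge\alpha/2+cM(\mu)^k-o(1)$ if $\alpha<\beta_c^2$;*
- *(c) $M(\mu)\ge c$ if $\alpha>E_0^2$.*

The proof tests $\mu$ against $\hat m\cdot\phi$. Away from the training points, this function behaves like a spin glass Hamiltonian. A matching measure that stays away from them must therefore reach the energy $\sqrt\alpha$, at a negentropy cost $I(\sqrt\alpha)$.

**Proposition 4.2 (Upper bounds).** *Let $\alpha<E_0^2$. With high probability:*

- *(a) some matching density has $\Delta\le I(\sqrt\alpha)+o(1)$;*
- *(b) if $\alpha>\beta_c^2$, some matching density has $\Delta\le I(\sqrt\alpha)-c$;*
- *(c) some density has $\Delta\le I(\sqrt\alpha)+o(1)$ and $M=o(1)$, and matches to the accuracy stated in the theorems.*

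Part (b) rests on an information inequality. If a sample were as costly to fit as Gaussian noise, the fitted model would give it log-likelihood about $dI(\sqrt\alpha)$. But a sample hidden in the noise of the other terms conveys only about $d\alpha/2$ nats. These two facts are incompatible once $I(\sqrt\alpha)>\alpha/2$.

Appendices A–D prove the propositions for polynomial moments, and Appendix E for random moments.

*Proof of Theorems 3.1 and 3.2.* For $\alpha<E_0^2$, Proposition 4.2(a) gives the existence of $p_*$. If $\alpha<\beta_c^2$, then $I(\sqrt\alpha)=\alpha/2$, and comparison with Proposition 4.1(b) gives the first conclusion. In the middle range, Propositions 4.2(b) and 4.1(a) give $CM(p_*)\ge c-o(1)$, and Proposition 4.2(c) supplies $\mu$. The third conclusion is Proposition 4.1(c). ∎

## 5 Consequences for Moment Guided Diffusion

MGD can be written on $\mathbb S$ using the spherical gradient and Laplacian. Whenever it has a solution along a moment path ending at $\hat m$, its output $p_1^\sigma$ matches, whatever the volatility $\sigma$. The following statement therefore applies to it.

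**Corollary 5.1.** *In either setting, let $\beta_c^2<\alpha<E_0^2$. With high probability, every matching $\mu$ satisfies*
$$M(\mu)+d^{-1}D_{\rm KL}(\mu\|p_*)\ge c .$$

*Proof.* By (1) and Propositions 4.1(a) and 4.2(b), $d^{-1}D_{\rm KL}(\mu\|p_*)\ge c-CM(\mu)-o(1)$. ∎

In this range, the convergence $p_1^\sigma\to p_*$ conjectured in [1] would imply memorization at large volatility. For $\alpha>E_0^2$, every solution memorizes at every volatility.

**Remark 5.2 (Negentropy estimates).** MGD estimates negentropy from a lower bound on the entropy of its output. In Theorem 3.1 the true negentropy is zero. Yet for $\alpha<\beta_c^2$, any estimate of this kind is at least $r/(2nd)-o(1)$. For scale, $r/(2nd)\approx0.018$ in the financial experiment of [1], which reports a negentropy of $0.05$. Our theorems do not cover the scattering moments used there.

## 6 Conclusion

In the two models studied here, maximum entropy prevents memorization up to $r\approx\beta_c^2\,nd$. It then causes memorization until $r\approx E_0^2\,nd$, beyond which no matching distribution avoids it.

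We have not treated the critical values, nor computed the memorized fraction or the exact entropy above $\beta_c^2$. We make no claim about the existence or convergence of MGD itself. The main next steps are polynomial moments of non-uniform data, and wavelet scattering moments.

## References

1. E. Lempereur, N. Cuvelle-Magar, F. Coeurdoux, S. Mallat, E. Vanden-Eijnden. MGD: Moment guided diffusion for maximum entropy generation. arXiv:2602.17211, 2026.
2. E. T. Jaynes. Information theory and statistical mechanics. *Phys. Rev.*, 1957.
3. J. Bruna, S. Mallat. Multiscale sparse microcanonical models. *Math. Stat. Learn.*, 2019.
4. Z. Kadkhodaie, F. Guth, E. Simoncelli, S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. ICLR, 2024.
5. T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize. NeurIPS, 2025.
6. H. Akaike. A new look at the statistical model identification. *IEEE Trans. Automat. Control*, 1974.
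7. S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.
8. A. Maillard, S. Goldt. Memorisation, convergence and generalisation in generative models. arXiv:2605.21402, 2026.
9. G. Blekherman, S. Iliman, M. Kubitzke. Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares. arXiv:1305.0642.
10. B. Kivva, A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
11. E. Gardner. Multiconnected neural network models. *J. Phys. A*, 1987.
12. D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. NeurIPS, 2016.
13. A. Jagannath, P. Lopatto, L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 2020.
14. W.-K. Chen, M. Handschy, G. Lerman. Phase transition in random tensors with multiple independent spikes. *Ann. Appl. Probab.*, 2021.
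15. S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
16. M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.
17. S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory*, 2011.
18. D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
19. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
20. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
21. J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
22. A. Crisanti, H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. *Z. Phys. B*, 1992.
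23. M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Related Fields*, 2006.
24. W.-K. Chen. The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models. *Electron. J. Probab.*, 2013.
25. A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
26. W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
27. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. Lower Bounds

### A.1 Setup and Notation

A quantity is *negligible* if it is $O(d^{-s})$ for every $s$. The letters $G,G',G_i$ denote standard Gaussian vectors. We often use the Gibbs inequality $D(\mu)\ge\mu(W)-\log\omega(e^W)$. By Gaussian interpolation, changing the covariance of a Gaussian field uniformly by $o(d)$ changes $\mathbb E\log\omega(e^{H+W})$ by $o(d)$, uniformly in $W$.

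For polynomial moments, write $\phi=(\phi_1,\dots,\phi_k)$, where $\phi_l$ lists the $N_l\sim d^l/l!$ orthonormal spherical harmonics of degree $l$. Rotations act on these blocks by inequivalent irreducible representations, and
$$\phi_l(x)\cdot\phi_l(y)=N_lQ_l(x\cdot y),\qquad \phi(x)\cdot\phi(y)=rK(x\cdot y),\qquad Q_l(1)=K(1)=1 .$$
Put $\bar q=(q^2+1/d)^{1/2}$. The coefficient of $q^{l-2j}$ in the Gegenbauer polynomial $Q_l$ is $O(d^{-j})$. Hence
$$|Q_l(q)-q^l|\le C/d,\qquad |Q_l(q)|\le C\bar q^{\,l},$$
and $K$ satisfies the same bounds with $l=k$. Also $n\asymp d^{k-1}$, and a variance computation gives $|\hat m|^2/d\to\alpha$ in probability.

By hypercontractivity [26], polynomials of degree at most $k$ satisfy
$$\omega(|f|>t\|f\|_2)\le Ce^{-ct^{2/k}},\qquad \|f\|_2\le C\|f\|_1 .\tag{2}$$

The *smoothing* $\mu^\varepsilon$ of $\mu$ moves each point to a uniform point of $\mathbb S$ within distance $\varepsilon<1$. It multiplies $\mu(\phi_l)$ by a factor $1+O(\varepsilon+1/d)$ independent of $\mu$. It changes $M$ by at most $\varepsilon$, and gives $\Delta(\mu^\varepsilon)\le C\log(2/\varepsilon)$.

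### A.2 Weak Spikes

For general $\xi$, write $H(y)=\sqrt d\,G\cdot\psi(y)$ with $\psi(y)=(\sqrt{\xi_l}\,y^{\otimes l})_l$.

**Lemma A.1.** *Fix $\beta\ge0$, $0\le\lambda<\beta_c$ and an integer $m$. If $u_1,\dots,u_m\in\mathbb S$ have pairwise inner products $o(1)$, then*
$$\mathbb E\log\int\exp\Big(\beta H(y)+\beta\lambda d\sum_i\xi(u_i\cdot y)\Big)\,\omega(dy)=dF(\beta)+o(d).$$

*Proof.* Let $f(G)$ be $O(\sqrt d)$-Lipschitz and invariant under rotations of $\mathbb R^d$. For $u\sim\omega$, the law of $G+\lambda\sqrt d\,\psi(u)$ has density $\omega(e^{\lambda H-\lambda^2d/2})$ with respect to that of $G$. Since $F(\lambda)=\lambda^2/2$, this density is $e^{o(d)}$ with high probability. The event $|f-\mathbb Ef(G)|\le d^{3/4}$ therefore has probability at least $e^{-o(d)}$ under the shifted law.

By invariance, the shifted law of $f$ does not depend on $u$. Gaussian concentration then bounds the probability of a deviation $\varepsilon d$ from its mean by $2e^{-c\varepsilon^2d}$. It follows that
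$$\mathbb Ef(G+\lambda\sqrt d\,\psi(u))=\mathbb Ef(G)+o(d).$$

The function $G\mapsto\mathbb E_uf(G+\lambda\sqrt d\,\psi(u))$ has the same two properties as $f$, so this step can be iterated. Taking $f=\log\omega(e^{\beta H})$ proves the claim on average over independent uniform $u_i$. Finally, the left side of the claim is rotation invariant and $O(d)$-Lipschitz in $(u_i)$. Both the given tuple and a typical uniform tuple are within $o(1)$ of an orthonormal one. ∎

### A.3 Proof of Proposition 4.1 for Polynomial Moments

**Step 1: Separating the large overlaps.** Set $\kappa=r/(n\sqrt\alpha)\sim\sqrt\alpha\,d$ and
$$U(y)=\hat m\cdot\phi(y)/\sqrt\alpha=\kappa\sum_iK(x_i\cdot y).$$
Matching measures have $\mu(U)/d=\sqrt\alpha+o(1)$. Define
$$B(y)=\Big\{i:|x_i\cdot y|>\frac{\log d}{\sqrt d}\Big\},\qquad \bar U(y)=\kappa\sum_{i\notin B(y)}K(x_i\cdot y),\qquad T(y)=\sum_{i\in B(y)}|x_i\cdot y|^k .$$

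The norm bound for matrices with independent sub-Gaussian columns and a union bound give, with high probability,
$$\Big\|\sum_{i\in J}x_ix_i^\top\Big\|\le C\Big(1+\frac{|J|\log n}d\Big)\quad\text{for all }J .$$
Taking $J=B(y)$ yields $|B(y)|\le Cd/\log^2d$, and then $\sum_{i\in B(y)}(x_i\cdot y)^2\le C$. With $\rho(y)=\max_i|x_i\cdot y|$, we obtain, uniformly in $y$,
$$U\le\bar U+\sqrt\alpha\,d\,T+o(d),\qquad \rho^k-o(1)\le T\le C\rho .\tag{3}$$

**Step 2: Gaussian replacement.** The summands of $\bar U$ are independent and bounded by $\varepsilon_d=Cd^{1-k/2}\log^kd$. Up to negligible errors, they have the same mean and covariance as the fields $\kappa\,G_i\cdot\phi/r$. For any probability measure $\pi$ and a summand $v$ of either kind,
$$\mathbb E\log\pi(e^{\beta v})=\beta\,\mathbb E\pi(v)+\tfrac12\beta^2\,\mathbb E\operatorname{Var}_\pi(v)+O(\varepsilon_d^3).$$
To bound the Taylor remainder, use $e^{sv}/\pi(e^{sv})\le e^{s(v-\pi(v))}$.

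Replacing the summands one at a time costs $O(n\varepsilon_d^3)=o(d)$. The Gaussian sum has covariance $d(q^k+o(1))$ at overlap $q$. Since $n\varepsilon_d^2\le Cd\log^{2k}d$, the bounded differences inequality gives
$$\log\omega(e^{\beta\bar U+W})=\mathbb E\log\omega(e^{\beta H+W})+o(d)\tag{4}$$
except with negligible probability, for each deterministic bounded $W$. The error bounds do not depend on $W$, and are unchanged if boundedly many summands are omitted.

**Step 3: Parts (a) and (c).** For fixed $\beta$, (3), (4) and the Gibbs inequality give, for every $\mu$,
$$\Delta(\mu)\ge\beta\big(\mu(U)/d-C_0M(\mu)\big)-F(\beta)-o(1),$$
with $C_0$ independent of $\beta$. Choosing $F'(\beta)=\sqrt\alpha$ proves (a).

Now apply this inequality to $\mu^\varepsilon$, where $\mu$ matches, and use $F(\beta)\le\beta E_0$:
$$C_0M(\mu)\ge\sqrt\alpha-E_0-C\varepsilon-C\beta^{-1}\log(2/\varepsilon)-o(1).$$
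Taking $\varepsilon$ small and then $\beta$ large proves (c).

**Step 4: Part (b).** Take $\beta=\sqrt\alpha<\lambda<\beta_c$ and fix $\varepsilon>0$. For each $y$, the set $J=\{i:|x_i\cdot y|>\varepsilon\}$ has at most $C/\varepsilon^2$ elements. For suitable signs,
$$T(y)\le\sum_{i\in J}(\pm x_i\cdot y)^k+C\varepsilon .$$
There are polynomially many choices of $J$ and signs. With high probability all training points have pairwise inner products $o(1)$. For each choice, condition on $(x_i)_{i\in J}$ and apply (4) and Lemma A.1. Summing over the choices and letting $\varepsilon\to0$ gives
$$\log\omega(e^{\beta\bar U+\beta\lambda dT})\le d\alpha/2+o(d).$$
By (3) and the Gibbs inequality, a matching $\mu$ satisfies
$$\Delta(\mu)\ge\alpha/2+\beta(\lambda-\sqrt\alpha)\,\mu(T)-o(1).$$
Jensen's inequality gives $\mu(T)\ge M(\mu)^k-o(1)$. ∎

## Appendix B. Fitting Gaussian Moments

### B.1 Disorder Chaos

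Consider a field $G\cdot\chi(y)$, with $\chi$ continuous and finite dimensional, whose covariance is $d\,\zeta(x\cdot y)$. The function $\zeta$ may depend on $d$. Let $\pi_G\propto e^{G\cdot\chi}\omega$.

Let $G,G'$ have correlation $t\in[0,1]$. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability over $G,G'$ and conditionally independent replicas $y^1,y^2,\ldots\sim\pi_G$ and $z^1,z^2,\ldots\sim\pi_{G'}$. Set $q=y^1\cdot z^1$.

**Lemma B.1.** *Fix $t<1$. If $|\zeta(q)|\le C\bar q^{\,2}$, then $\mathbb E_tq^2\to0$. If $|\zeta(q)|\le C\bar q^{\,3}$, then $\mathbb E_t\bar q^{\,j}=O(d^{-j/2})$ for every fixed $j$.*

*Proof.* Let $f$ depend on $m$ replicas of each system. Gaussian interpolation gives
$$\frac{\partial}{\partial t}\mathbb E_tf=d\sum_{a,b\le m+1}\epsilon_a\epsilon_b\,\mathbb E_t\big[f\,\zeta(y^a\cdot z^b)\big],\tag{5}$$
where $\epsilon_a=1$ for $a\le m$ and $\epsilon_{m+1}=-m$. All the overlaps $y^a\cdot z^b$ have the same law. If $f\ge0$ is a nondecreasing function of $\bar q$, rearrangement therefore gives
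$$\partial_t\mathbb E_tf\le C_1d\,\mathbb E_t[f\bar q^{\,\tau}],\tag{6}$$
where $\tau=2$ under either assumption, and also $\tau=3$ under the second. We may take $C_1\ge1$.

Call $t$ *good* if $\mathbb E_te^{cdq^2}\le C$ for some constants $c,C$. At $t=0$, the points $y^1,z^1$ are independent and uniform, so $\mathbb E_0e^{d\bar q^2/4}\le C$. By (6), the quantity $\mathbb E_t\exp((\frac14-C_1t)d\bar q^2)$ is nonincreasing up to $t_0=1/(8C_1)$. Thus $t_0$ is good.

Expanding $\pi_G(y^{\otimes2j})$ in Hermite polynomials of $G$ shows that $\mathbb E_tq^{2j}$ is a power series in $t$ whose coefficients are nonnegative and sum to at most one. If $t$ is good and $0<a\le1$, Jensen's inequality gives
$$\mathbb E_sq^{2j}\le(\mathbb E_tq^{2j})^a\le(Cj/d)^{aj}\qquad(s\le t^a,\ j\ge1).\tag{7}$$
Taking $t=t_0$, $j=1$ and $a$ small proves the first claim.

Under the second assumption, we show that $t^{4/5}$ is good whenever $t$ is. Optimizing $j$ in (7), with $a=4/5$, gives
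$$\mathbb P_s(|q|>\delta)\le Ce^{-cd\delta^{5/2}}\qquad(s\le t^{4/5},\ \delta>0).$$
For a small fixed $\delta$, let $f_s=\exp\big(C_1\delta(2-s)\,d\min(\bar q,\delta)^2\big)$. On $\{\bar q\le\delta\}$, the derivative of $f_s$ in $s$ compensates the right side of (6). Hence
$$\partial_s(\mathbb E_sf_s)\le Cd\,e^{2C_1\delta^3d}\,\mathbb P_s(\bar q>\delta).$$
This tends to zero if $\delta$ is small, because $3>5/2$. Also $\mathbb E_0f_0\le C$. Since $\min(\bar q,\delta)\ge\delta|q|$, the value $t^{4/5}$ is good.

Finitely many iterations reach a good value above any given $t<1$. Then (7) with $a=1$ concludes. ∎

### B.2 A Relaxed Moment Problem

Return to polynomial moments and set $\Lambda=d^{k/2-5/4}$. For a bounded function $V\ge0$, convex duality gives
$$\Phi_V(w):=\min_\mu\Big\{D(\mu)+\mu(V)+\frac\Lambda2|w-\mu(\phi)|^2\Big\}=\max_\theta\Big\{\theta\cdot w-\log\omega(e^{\theta\cdot\phi-V})-\frac{|\theta|^2}{2\Lambda}\Big\}.\tag{8}$$
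This function of $w$ is smooth, convex and nonnegative. Write $\Phi=\Phi_0$.

**Lemma B.2.** *For fixed $\lambda>0$ with $\lambda\sqrt\alpha<E_0$,*
$$\mathbb E\,\Phi(\lambda G/\sqrt n)\le d\,I(\lambda\sqrt\alpha)+o(d).$$

*Proof.* Choose $\beta$ with $F'(\beta)$ slightly larger than $\lambda\sqrt\alpha$, and then $t<1$ with $tF'(\beta)>\lambda\sqrt\alpha$. Take $\chi=(b_l\phi_l)_l$, where $b_k=\beta\sqrt{d/r}$ and $b_l=b_k\log d$ for $l<k$. Then $\zeta(q)=\beta^2q^k+o(1)$ and $|\zeta(q)|\le C\bar q^{\,k}$.

Convergence of convex free energies implies convergence of their derivatives. With Gaussian integration by parts, this gives
$$\mathbb E\Delta(\pi_G)\to\beta F'(\beta)-F(\beta)=I(F'(\beta)),\qquad \beta\big(1-\mathbb E_1Q_k(q)\big)\to F'(\beta).$$
Moreover $\omega^{\otimes2}(|q|>1-\varepsilon)\le(C\varepsilon)^{(d-1)/2}$. As $\mathbb ED(\pi_G)\le Cd$, the entropy inequality gives $\mathbb P_1(|q|>1-\varepsilon)\le1/2$ for small fixed $\varepsilon$. Hence $1-\mathbb E_1Q_l(q)\ge c$ for each $l$.

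Expand $\pi_G(\phi)$ in Hermite polynomials of $G$. The constant term vanishes by rotation invariance. By integration by parts and Schur's lemma, the linear term is $LG$, where $L$ acts on block $l$ as the scalar
$$L_l=b_l\big(1-\mathbb E_1Q_l(q)\big).$$
The preceding estimates give $tL_l\ge\lambda/\sqrt n$ for all $l$ and all large $d$.

Let $\varphi_j$ be the squared $L^2$ norm of the term of order $j$, so that
$$\varphi(s):=\sum_j\varphi_js^j=r\,\mathbb E_sK(q).$$
Define $\nu_G=\mathbb E[\pi_{G'}\mid G]$, with correlation $t$. This averaging multiplies the term of order $j$ by $t^j$. Applying (5) twice, then Hölder's inequality and Lemma B.1, we get
$$\mathbb E|\nu_G(\phi)-tLG|^2=\sum_{j\ge2}\varphi_jt^{2j}\le\varphi''(t^2)\le Crd^2\,\mathbb E_{t^2}\bar q^{\,3k}\le Cd^{2-k/2}.$$

Use $\nu_G$ in (8). Convexity of $D$ gives
$$\mathbb E\Phi(tLG)\le\mathbb ED(\pi_G)+C\Lambda d^{2-k/2}=dI(F'(\beta))+o(d).$$
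The vector $tLG$ is distributed as $\lambda G/\sqrt n$ plus an independent centered Gaussian. Jensen's inequality therefore gives the same bound for $\mathbb E\Phi(\lambda G/\sqrt n)$. Let $F'(\beta)$ decrease to $\lambda\sqrt\alpha$. ∎

## Appendix C. Samples versus Gaussian Noise

### C.1 The Cost of One Term

Let $\pi$ and $\theta$ be the optimizers in (8). They satisfy
$$\pi\propto e^{\theta\cdot\phi-V}\omega,\qquad \theta=\nabla\Phi_V(w)=\Lambda(w-\pi(\phi)).$$
The Hessian of $\Phi_V$ is
$$A=\big(\operatorname{Cov}_\pi\phi+\Lambda^{-1}\mathrm{Id}\big)^{-1}\preceq\Lambda\,\mathrm{Id}.$$
Since $\operatorname{tr}A^{-1}\le2r$, we have $\operatorname{tr}A\ge r/2$. To penalize proximity to a point $x$, put $v_x(y)=d^2\,\mathbf 1\{|x\cdot y|>d^{-1/4}\}$.

**Lemma C.1.** *Let $x\sim\omega$. Uniformly in $V$, $w$ and $t\in[0,3]$,*
$$\mathbb E\Phi_{V+v_x}\big(w+t\phi(x)/n\big)-\Phi_V(w)\le(t^2+o(1))\frac{\operatorname{tr}A}{2n^2},$$
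$$\mathbb E\Phi_V(w+tG/n)-\Phi_V(w)=(t^2+o(1))\frac{\operatorname{tr}A}{2n^2}.$$
*The first bound also holds without $v_x$.*

*Proof.* Let $z$ denote either increment. It is centered with covariance $t^2n^{-2}\mathrm{Id}$. Expanding (8) around $\pi$ gives, for bounded $v\ge0$,
$$\Phi_{V+v}(w+z)-\Phi_V(w)-\theta\cdot z=\min_\mu\Big\{D_{\rm KL}(\mu\|\pi)+\mu(v)+\frac\Lambda2|z-\mu(\phi)+\pi(\phi)|^2\Big\}.\tag{9}$$

Set $h(y)=Az\cdot(\phi(y)-\pi(\phi))$. For each $y$, its variance is at most $C\Lambda^2r/n^2\le Cd^{-1/2}$. Let $\tilde h$ be $h\,\mathbf 1\{|h|\le d^{-1/5}\}$, centered under $\pi$. By (2) or the Gaussian tail bound, $\mathbb E\pi((h-\tilde h)^2)$ is negligible.

Use $\mu=(1+\tilde h)\pi$ in (9). Its relative entropy is at most $(\frac12+o(1))\pi(h^2)$. Since $\mu\le2\pi$, the expectation of $\mu(v_x)$ is negligible. Finally,
$$z-\pi(h\phi)=Az/\Lambda,\qquad \pi(h^2)+|Az|^2/\Lambda=z\cdot Az .$$
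Taking expectations proves the upper bounds.

For the Gaussian lower bound, use $\theta+Az$ in the dual form of (8). The left side of (9), with $v=0$, is at least
$$z\cdot Az-\frac{|Az|^2}{2\Lambda}-\log\pi(e^h).$$
Each $h(y)$ is a centered Gaussian of variance $o(1)$. Thus $\mathbb E\log\pi(e^h)\le\pi(\mathbb Ee^h)-1=(\frac12+o(1))\,\mathbb E\pi(h^2)$, which concludes. ∎

### C.2 The Entropy Gain

**Proposition C.2.** *Let $\alpha<E_0^2$, $\lambda=\lambda_d\to1$ and $V=\sum_iv_{x_i}$. In expectation and with high probability,*
$$\Phi(\lambda\hat m)\le\Phi_V(\lambda\hat m)\le dI(\sqrt\alpha)+o(d).$$
*If also $\alpha>\beta_c^2$, then $\Phi(\lambda\hat m)\le d\,(I(\sqrt\alpha)-c)$ in both senses.*

*Proof.* **Step 1: Replacement.** Fix a small $\eta>0$ with $(1+2\eta)\sqrt\alpha<E_0$. Let $w$ be a sum of at most $n$ independent terms $t_i\phi(x_i)/n$ or $t_iG_i/n$, with $0\le t_i\le1+\eta$. Let $V'$ be the sum of the penalties of its data terms.

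By Lemma C.1, replacing a data term and its penalty by $(1+2\eta)G_i/n$ can only increase the expected cost, for large $d$. Jensen's inequality and Lemma B.2 then give
$$\mathbb E\Phi(w)\le\mathbb E\Phi_{V'}(w)\le d\,I\big((1+2\eta)\sqrt\alpha\big)+o(d).\tag{10}$$
Letting $\eta\to0$ proves the first claim in expectation.

**Step 2: Concentration.** By (9), adding the $i$-th term $z$ and its penalty changes the cost by at most
$$|\theta\cdot z|+\tfrac12\Lambda|z|^2+\pi(v_{x_i}),$$
where $\theta,\pi$ are computed without that term. By (10), $\mathbb E|\theta|^2\le C\Lambda d$. The Efron–Stein inequality bounds the variances of $\Phi_V(\lambda\hat m)$ and $\Phi(\lambda\hat m)$ by
$$C\Lambda d/n+C\Lambda^2r^2/n^3+o(1)=O(d^{1/2}).$$
It remains to prove the second claim in expectation.

**Step 3: Hybrid sums.** Define
$$w_j=\frac\lambda n\Big(\sum_{i\le j}\phi(x_i)+\sum_{i>j}G_i\Big),\qquad \theta_j=\nabla\Phi(w_j),$$
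$$a_j=\lambda\,\mathbb E[\theta_j\cdot\phi(x_j)],\qquad b_j=\lambda\,\mathbb E[\theta_j\cdot G_{j+1}],$$
with $a_0=0$. We first show that, uniformly in $j$,
$$\mathbb E\Phi(w_n)\le\mathbb E\Phi(w_j)+o(d).\tag{11}$$
For fixed small $s>0$, Lemma C.1 bounds $\mathbb E\Phi(w_n)$ by the expected cost of $w_j$ with its Gaussian terms multiplied by $1+s$. This cost is convex in $s$ and nonnegative. By (10), it is at most $Cd$ at $s=\eta/2$. It therefore exceeds its value at $s=0$ by at most $Csd$, which gives (11).

Let $w_j^-$ be $w_j$ without its $j$-th term, and set $h_j=n^{-1}\mathbb E\operatorname{tr}\nabla^2\Phi(w_j^-)$. Put
$$f_j(t)=n\,\mathbb E\big[\Phi(w_j^-+t\lambda\phi(x_j)/n)-\Phi(w_j^-)\big],$$
and define $g_j(t)$ likewise with $G_j$ in place of $\phi(x_j)$. These functions are convex and have zero derivative at $0$. On $[0,2]$, Lemma C.1 gives
$$f_j(t)\le(t^2+o(1))h_j/2,\qquad g_j(t)=(t^2+o(1))h_j/2 .$$
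Convexity implies $a_j=f_j'(1)\ge0$ and $b_{j-1}=g_j'(1)=(1+o(1))h_j$.

By exchangeability, convexity and (10),
$$\frac jn\,a_j+\Big(1-\frac jn\Big)b_j=\mathbb E[\theta_j\cdot w_j]\le\frac2\eta\,\mathbb E\Phi\big((1+\eta/2)w_j\big)\le Cd .\tag{12}$$
So $b_j$ and $h_j$ are $O(d)$ for $j\le n/2$. For these $j$ and fixed $s\in(0,1)$, the inequality $f_j(1)\le f_j(1-s)+sa_j$ yields
$$n\,\mathbb E[\Phi(w_j)-\Phi(w_{j-1})]=f_j(1)-g_j(1)\le s(a_j-b_{j-1})+Cs^2d+o(d).\tag{13}$$

**Step 4: The information inequality.** Let $Z_j=\omega(e^{\theta_j\cdot\phi})$. The density $e^{\theta_j\cdot\phi}/Z_j$ is a function of $w_j$. Its expected logarithm at $x_j$ is therefore at most the mutual information between $x_j$ and $w_j$.

By data processing, this information is at most that between $x_j$ and $\phi(x_j)+\sum_{i>j}G_i$. Since $|\phi|^2=r$, the Gaussian channel bound gives
$$a_j/\lambda-\mathbb E\log Z_j\le\frac r{2(n-j)} .$$
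By (8), $0\le\log Z_j\le\theta_j\cdot w_j-\Phi(w_j)$. In particular $a_j=O(d)$ for $1\le j\le n/2$. Using (12) and $\lambda\to1$, we obtain for these $j$
$$\Big(1-\frac jn\Big)(b_j-a_j)\ge\mathbb E\Phi(w_j)-\frac r{2(n-j)}-o(d).\tag{14}$$

**Step 5: Summation.** As $\alpha>\beta_c^2$, the number $\gamma=\frac13(I(\sqrt\alpha)-\alpha/2)$ is positive. If $\mathbb E\Phi(w_n)\le d(I(\sqrt\alpha)-\gamma)$, there is nothing to prove. Otherwise, choose $\delta\in(0,\frac12)$ with $\alpha/(2-2\delta)<\alpha/2+\gamma$. Then (11) and (14) give $b_j-a_j\ge\gamma d$ for $1\le j\le\delta n$.

Sum (13) over these $j$. Replacing $b_{j-1}$ by $b_j$ changes the sum by $O(d)$, so
$$\mathbb E\Phi(w_{\lfloor\delta n\rfloor})\le\mathbb E\Phi(w_0)-\delta(s\gamma-Cs^2)\,d+o(d).$$
Take $s$ small. By (10), $\mathbb E\Phi(w_0)\le dI(\sqrt\alpha)+o(d)$. Since $w_n=\lambda\hat m$, (11) concludes. ∎

## Appendix D. Exact Moment Matching

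We now prove Proposition 4.2 for polynomial moments. Take $\varepsilon=1/\log d$ and $\lambda=1/(1-\varepsilon)$. Let $\pi$ be the minimizer defining $\Phi(\lambda\hat m)$ or $\Phi_V(\lambda\hat m)$, and put $e=\lambda\hat m-\pi(\phi)$.

Proposition C.2 gives the required bounds on $D(\pi)$. It also gives
$$|e|^2\le Cd/\Lambda=Cd^{9/4-k/2},\tag{15}$$
in expectation and with high probability. For the penalized problem, $M(\pi)\le d^{-1/4}+\pi(V)/d^2\to0$.

Suppose that some probability measure $\mu'$ satisfies
$$\mu'(\phi)=(1-\varepsilon)e/\varepsilon,\qquad D(\mu')\le Cd .\tag{16}$$
Then $(1-\varepsilon)\pi+\varepsilon\mu'$ matches exactly, and its $\Delta$ and $M$ exceed those of $\pi$ by at most $o(1)$.

### D.1 Degree at Least Five

Let $m=(1-\varepsilon)e/\varepsilon$. By (15), $|m|\to0$. By (2), the linear form $a+g\cdot\phi\mapsto g\cdot m$ has norm at most $C|m|$ for the $L^1(\omega)$ norm. The Hahn–Banach theorem provides a function $u$ with $\omega(u)=0$, $\omega(u\phi)=m$ and $\|u\|_\infty\le C|m|\le1$. The measure $\mu'=(1+u)\omega$ satisfies (16). This proves all three parts for $k\ge5$.

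### D.2 Degree Four

For $k=4$, part (c) follows from the penalized problem with $\lambda=1$, since (15) gives $|e|\le Cd^{-3/8}|\hat m|$. For (a) and (b), take $V=0$. The bound (15) does not tend to zero, so we use a smaller norm.

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. Let $\|W\|_\flat$ be the largest operator norm of a flattening of $W$. For $m\in\mathbb R^r$, identify each block $m_l$ isometrically with a symmetric traceless tensor of order $l$, so that
$$m_l\cdot\phi_l(x)=\kappa_l\langle m_l,x^{\otimes l}\rangle,\qquad \kappa_l\asymp d^{l/2}.$$
Define $\|m\|_*=|m_1|+|m_2|+\|m_3\|_\flat+\|m_4\|_\flat$.

**Lemma D.1.** *With high probability, $\|e\|_*\le d^{-1/6}$.*

*Proof.* The vector $e=\nabla\Phi(\lambda\hat m)/\Lambda$ is a $\lambda$-Lipschitz function of $\hat m$, and its law is rotation invariant.

With spherical gradients, the $r\times r$ matrices $\nabla\phi(x_i)\nabla\phi(x_i)^\top$ have norm at most $Cr$ and mean at most $Cd\,\mathrm{Id}$. By the matrix Chernoff inequality [27], their sum has norm at most $nd\log^2d$, except with negligible probability. The Poincaré inequality on $\mathbb S^n$, whose constant is $1/(d-1)$, then gives
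$$\operatorname{Var}f(e)\le Cd^{-3}\log^2d\ \,\mathbb E|\nabla f(e)|^2 ,$$
up to a negligible error, for the linear and quadratic functions $f$ used below.

Since $\mathbb Ee=0$, we get $\mathbb E(|e_1|^2+|e_2|^2)\le Cd^{-1}\log^2d$.

Let $X$ be a flattening of $e_3$ or $e_4$, transposed if necessary to have $d^j$ rows with $j\le2$. Schur's lemma gives $\|\mathbb EXX^\top\|\le Cd^{-j}\,\mathbb E|e|^2$. Summing the variance bound over the entries of $XX^\top$ gives
$$\mathbb E\|XX^\top-\mathbb EXX^\top\|_F^2\le Cd^{j-3}\log^2d\ \,\mathbb E|e|^2 .$$
By (15), $\mathbb E\|X\|^4\le Cd^{-3/4}\log^2d$. Markov's inequality concludes. ∎

**Lemma D.2.** *There is $c>0$ such that, for large $d$, every $m$ with $\|m\|_*\le c$ equals $\mu(\phi)$ for some probability measure $\mu$ on $\mathbb S$.*

*Proof.* **Step 1: Prescribing cumulants.** Let $Z$ be standard Gaussian in $\mathbb R^d$. For symmetric tensors $V_j$ of orders $j=2,3,4$, set
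$$Y=Z+\sum_{j=2}^4\frac1{j!}\,V_j\big[:\!Z^{\otimes(j-1)}\!:\big],$$
where colons denote Wick products. By Wick's formula, the $j$-th cumulant of $Y$ is a sum over connected diagrams with $j$ vertices and no self-loops. Each vertex carries $\mathrm{Id}$ or some $V_l/l!$ and has one free index. This cumulant equals
$$\mathbf 1_{j=2}\,\mathrm{Id}+V_j+R_j(V),$$
where $R_j$ collects the diagrams with at least two $V$ vertices.

The $\flat$ norm of a diagram is at most the product of the $\flat$ norms of its vertices. To see this, divide the free indices into inputs and outputs. List the input vertices by decreasing graph distance to the outputs. Then list the output vertices by increasing distance to the inputs. Orient all edges forward in this list. Every vertex now has at least one incoming and one outgoing index. The flattening of the diagram is thus a product of flattenings of its vertices, each tensored with an identity.

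It follows that $R$ is a contraction on a small $\flat$ ball whose radius does not depend on $d$. Let $W$ be symmetric of order $l\in\{3,4\}$ with $\|W\|_\flat\le c_0$. By the contraction principle, we can choose $V$ so that $Y$ has the same first four cumulants as $Z$, except that the $l$-th is $W$.

**Step 2: Duality.** Suppose that $f=1-g\cdot\phi\ge0$ on $\mathbb S$. By (2), $|g|\le C$, so $\|f\|_\infty\le C\sqrt r$. The even and odd parts of $f$ satisfy $|f_{\rm o}|\le f_{\rm e}$. They extend to homogeneous polynomials $P_{\rm e}$ and $P_{\rm o}$ of degrees 4 and 3. Take $W$ traceless in Step 1.

If $l=4$, then
$$0\le\mathbb EP_{\rm e}(Y)=d(d+2)-\kappa_4\langle g_4,W\rangle ,$$
so $\langle g_4,W\rangle\le C$.

If $l=3$, then $\mathbb EP_{\rm e}(Y)=d(d+2)$ and $\mathbb EP_{\rm o}(Y)=-\kappa_3\langle g_3,W\rangle$. The Gaussian polynomial $|Y|^2$ has mean $d$ and variance $2d$. By Gaussian hypercontractivity, $|Y|\ge\sqrt d/2$ except with negligible probability. As $|P_{\rm o}(Y)|\le P_{\rm e}(Y)/|Y|$, we get $|\langle g_3,W\rangle|\le C$.

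Consequently $g\cdot m\le C\|m\|_*$ whenever $g\cdot\phi\le1$ on $\mathbb S$. The convex hull of $\phi(\mathbb S)$ is compact and contains $0$. By the bipolar theorem, it contains every $m$ with $C\|m\|_*\le1$. ∎

To obtain (16), fix a small smoothing radius. Divide each block of $(1-\varepsilon)e/\varepsilon$ by its smoothing factor. By Lemma D.1, the resulting vector has $\|\cdot\|_*=o(1)$. Lemma D.2 represents it by a probability measure, whose smoothing satisfies (16). This completes Proposition 4.2 for polynomial moments. ∎

## Appendix E. Random Moments

Write $\phi=\Gamma\psi$, where $\Gamma$ is a standard Gaussian matrix with $r$ rows and $\psi$ is as in Section A.2.

### E.1 Proof of Proposition 4.1

Condition on $\hat m=\phi(x_1)$. The field $\hat m\cdot\phi(y)$ has the law of
$$|\hat m|^2\xi(x_1\cdot y)+\frac{|\hat m|}{\sqrt d}\big(H(y)-H(x_1)\,\xi(x_1\cdot y)\big),$$
with $H$ independent of $\hat m$. With high probability, $|\hat m|^2=\alpha d+o(d)$, $H(x_1)=o(d)$ and $\max|H|\le Cd$. Thus $U=\hat m\cdot\phi/\sqrt\alpha$ satisfies (3) with
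$$\bar U=H,\qquad T(y)=\xi(|x_1\cdot y|).$$

Equation (4) is now Gaussian concentration. Parts (a) and (b) follow as in Section A.3, using Lemma A.1 with a single spike at $x_1$ or $-x_1$. For (c), integrate (3) against a matching $\mu$ to get $\sqrt\alpha\le E_0+CM(\mu)+o(1)$. ∎

### E.2 Proof of Proposition 4.2

**Step 1: A feasibility criterion.** Let $\mathcal C$ be a deterministic, convex, weakly closed set of probability measures. Put $v_\mu=\mu(\psi)-\psi(x_1)$, so $|v_\mu|\le2$. By separation, $\mathcal C$ contains a matching measure if
$$\min_{|\theta|=1}\max_{\mu\in\mathcal C}\ \theta\cdot\Gamma v_\mu\ge0 .$$
Gordon's inequality [20] gives
$$\mathbb E\min_{|\theta|=1}\max_{\mu\in\mathcal C}\theta\cdot\Gamma v_\mu\ \ge\ \mathbb E\max_{\mu\in\mathcal C}\big\{G\cdot v_\mu-\sqrt r\,|v_\mu|\big\}-C .$$
Both random variables are 2-Lipschitz functions of Gaussian vectors. Hence $\mathcal C$ contains a matching measure with high probability provided that, with high probability, some $\mu\in\mathcal C$ satisfies
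$$G\cdot v_\mu/\sqrt d-\sqrt\alpha\,|v_\mu|\ge c .\tag{17}$$

**Step 2: Measures that avoid the sample.** Let $\pi_G\propto e^{\beta H}\omega$ and $\nu=\mathbb E[\pi_{G'}\mid G]$, with correlation $t<1$. Lemma B.1 gives $\mathbb E|\nu(\psi)|^2=\mathbb E_{t^2}\xi(q)\to0$. Rotation invariance gives $\mathbb EM(\nu)\to0$.

Concentration, convexity and differentiability of the free energy imply that $\pi_G(H)/d\to F'(\beta)$ and $\Delta(\pi_G)\to I(F'(\beta))$ in $L^1$. Write $G=tG'+\sqrt{1-t^2}\,G''$, with $G''$ independent of $G'$. Then, with high probability,
$$G\cdot\nu(\psi)/\sqrt d=tF'(\beta)+o(1),\qquad \Delta(\nu)\le I(F'(\beta))+o(1).$$
Since $|v_\nu|\to1$ and $G\cdot\psi(x_1)=o(\sqrt d)$, condition (17) holds whenever $tF'(\beta)>\sqrt\alpha$. Take $\mathcal C=\{\Delta\le I(\sqrt\alpha)+\varepsilon,\ M\le\varepsilon\}$ and let $\varepsilon\to0$. This proves (a) and (c).

**Step 3: A planted level set.** Put $u=\sqrt\alpha$, $\eta=d^{-1/4}$ and
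$$Y=G+u\sqrt d\,\psi(x_1),\qquad B=\{y:Y\cdot\psi(y)\ge(u-\eta)\sqrt d\}.$$
The law of $\omega(B)$ does not depend on $x_1$, so we may average over $x_1\sim\omega$. Given $x_1$, the density of $Y$ relative to the standard Gaussian is $\exp(u\sqrt d\,Y\cdot\psi(x_1)-\alpha d/2)$. Therefore, for every $\tau>0$,
$$\mathbb P\big(\omega(B)\le\tau,\ |Y\cdot\psi(x_1)-u\sqrt d|\le\eta\sqrt d\big)\le\tau\,e^{\alpha d/2+u\eta d}.$$
It follows that $\omega(B)\ge e^{-\alpha d/2-o(d)}$ with high probability.

Let $\nu_1=\omega(\cdot\mid B)$ and $s=\nu_1(\psi)\cdot\psi(x_1)$. Then
$$\Delta(\nu_1)\le\alpha/2+o(1),\qquad G\cdot\nu_1(\psi)/\sqrt d\ge u(1-s)-o(1).$$

**Step 4: Mixing.** For small $\varepsilon>0$, choose $\nu$ in Step 2 with $F'(\beta)=u(1+3\varepsilon^2)$ and $tF'(\beta)=u(1+2\varepsilon^2)$. The measure $\mu=(1-\varepsilon)\nu+\varepsilon\nu_1$ satisfies
$$G\cdot v_\mu/\sqrt d\ge u\big(1-\varepsilon s+2\varepsilon^2(1-\varepsilon)\big)-o(1),$$
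$$|v_\mu|\le(1-2\varepsilon s+\varepsilon^2)^{1/2}+o(1)\le1-\varepsilon s+\varepsilon^2/2+o(1).$$
So (17) holds. Since $D$ is convex and $I$ is Lipschitz near $u$,
$$\Delta(\mu)\le I(u)-\varepsilon\big(I(u)-\alpha/2\big)+C\varepsilon^2+o(1).$$
If $\alpha>\beta_c^2$ and $\varepsilon$ is small, the right side is below $I(u)-c$. Step 1, with $\mathcal C=\{\Delta\le I(u)-c\}$, proves (b). ∎
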